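# How much memory does an SQP method without a penalty function or a filter need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The h-set of Zhu and Pu replaces the filter by a fixed number of stored infeasibility values. We ask whether anything has to be stored at all. The problems are equality constrained, with an objective bounded below, bounded Lipschitz first derivatives and a uniformly full-rank Jacobian. The methods are deterministic and are told neither the problem constants nor the target accuracy. We give a composite-step method that passes only the iterate from one iteration to the next and drives the first order residuals to zero. With one extra bit of memory it has a worst-case bound of $O(\epsilon^{-2})$ evaluations. This bit cannot be saved. Among methods that take bounded trial steps and satisfy a weak tangential descent condition, no memoryless method has a complexity bound depending only on the problem constants and $\epsilon$. This holds for two variables and one constraint, for every acceptance test and for derivatives of any order.

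**Mathematical subject classification:** 65K05, 90C30, 90C55, 90C60.

**Key words:** equality constrained optimization, SQP, h-set, memoryless method, evaluation complexity.

## 1 Introduction

The problem studied in this paper is

$$\begin{cases}\min & f(x)\\ \text{s.t.} & c(x)=0,\end{cases}\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $1\le m\le n$, are continuously differentiable.

The usual globalizations of SQP carry some record of the past. Merit function methods keep a penalty parameter [10], and filter methods keep a list of pairs [7]. The methods of Bielschowsky and Gomes [2], Gould and Toint [8], and Liu and Yuan [11] keep a bound on the infeasibility. The first order methods with $O(\epsilon^{-2})$ complexity in Curtis, O'Neill and Robinson [6], Gratton and Toint [9], and Bellavia et al. [1] keep a merit parameter or a sum of squared criticality measures.

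The method of Zhu and Pu [16] isolates this record clearly. Its two radii are raised to at least a fixed value after every successful step, so its globalization rests on the *h-set*, a list of $l\ge2$ infeasibility values. It is natural to ask whether $l=0$ is possible, with some other acceptance test. Neither half of (1.1) needs memory on its own. Backtracking steepest descent handles the objective, and the damped Newton method handles the constraints.

We answer the question for problems with an objective bounded below, bounded Lipschitz first derivatives and a uniformly full-rank Jacobian. Let $M$ bound the constants involved, including the initial objective gap and infeasibility. All methods are deterministic and are given neither $M$ nor the accuracy $\epsilon$.

- *Convergence needs no memory.* We construct a memoryless method whose first order residuals tend to zero along the whole sequence (Theorem 1).
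- *One bit suffices for a complexity bound.* If the method also knows whether it is in its first iteration, it needs $O(\epsilon^{-2})$ evaluations, with a constant polynomial in $M$ (Theorem 2). This matches the order in [6, 9], with one bit in place of a real parameter.
- *One bit is necessary.* No memoryless method with bounded trial steps and a weak tangential descent property (Definition 1) has any bound in terms of $M$ and $\epsilon$ (Theorem 4).

The proof of the last statement also bears on a common motive for avoiding penalty functions, namely that a penalty parameter, once large, slows the later iterations. Every convergent method satisfying Definition 1, whatever it stores, suffers an unbounded delay of some kind. It can be made to spend $\log_2\log_2M-O(1)$ evaluations on a strip of fixed width where the problem is almost linear (Theorem 3). This order is exact (Proposition 1).

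The closest negative results we know are the following. Chamberlain [4] gave cycling examples for particular variable metric methods. Wasilkowski [15] proved that no stationary iteration using linear information converges globally for all analytic equations with simple zeros. Memory-query tradeoffs in convex optimization, e.g. [12], count bits as a function of the dimension, whereas here the iterate is stored exactly and at no cost. We have found no earlier lower bound on the memory of globalization mechanisms for (1.1). Our algorithm borrows the composite step of [14] and the switching idea of [8, 16]. Our lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [13] and, like the examples of [3], is laid out along an unbounded path.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 The algorithm

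**2.1 Step computation.** Let $g=\nabla f$, and let $A$ be the Jacobian of $c$, assumed to have full row rank. With Euclidean norms, put

$$A^+=A^T(AA^T)^{-1},\quad P=I-A^+A,\quad \lambda=-(A^+)^Tg,\quad v=\|c\|,\quad \chi=\|Pg\|.$$

A subscript $k$ denotes evaluation at $x_k$. A point $x$ is *$\epsilon$-critical* if $v(x)\le\epsilon$ and $\chi(x)\le\epsilon$.

Our substitute for the h-set is computed from the current point. If $v(x)>0$, let $H(x)$ be the unique integer power of two such that

$$\tfrac12H(x)<v(x)\le H(x).\tag{2.1}$$

A set on which $H$ is constant is called a *shell*. The normal step aims at the middle of the current shell, and the tangential step follows the projected gradient:

$$c_k^*=\frac{3H_k}{4}\,\frac{c_k}{v_k},\qquad n_k=A_k^+(c_k^*-c_k),\qquad t_k=-\sqrt{v_k}\,\frac{P_kg_k}{\chi_k}.\tag{2.2}$$

We also need a purely normal move. For $0\ne d\in\mathbb R^m$, let $R(x,d)=x+\alpha A(x)^+d$, where $\alpha$ is the first of $\frac12,\frac14,\dots$ such that

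$$\|c(x+\alpha A(x)^+d)-c(x)-\alpha d\|\le\tfrac12\alpha\|d\|.\tag{2.3}$$

**2.2 Step acceptance.** There are three types of iteration.

- **Lifting.** If $v_k=0$, we set $x_{k+1}=R(x_k,e)$, where $e$ is the first coordinate vector of $\mathbb R^m$.
- **f-type.** Suppose that $v_k>0$ and
$$\chi_k\ge(1+\|\lambda_k\|)\sqrt{v_k}.\tag{2.4}$$
Then $x_{k+1}$ is the first point $x=x_k+\alpha(n_k+t_k)$, $\alpha=1,\frac12,\dots$, satisfying
$$\tfrac12H_k<v(x)\le H_k,\qquad f(x)\le f_k-\tfrac14\alpha\chi_k\sqrt{v_k}.\tag{2.5}$$
- **c-type.** If $v_k>0$ and (2.4) fails, we start from $w=x_k$ and repeat $w\leftarrow R(w,-c(w))$ until $v(w)\le H_k/2$. The last $w$ is $x_{k+1}$.

**2.3 The algorithm.** These rules combine as follows.

**Algorithm 1.** A composite-step algorithm without memory.

*Step 0:* Choose $x_0$ and set $k=0$.

*Step 1:* Evaluate $f_k,g_k,c_k,A_k$. Stop if $v_k=\chi_k=0$.

*Step 2:* If $v_k=0$, perform a lifting iteration and go to Step 4.

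*Step 3:* Perform an f-type iteration if (2.4) holds, and a c-type iteration otherwise.

*Step 4:* Discard everything except $x_{k+1}$ and return to Step 1 with this point.

**Algorithm 1⁺** differs only in that iteration $0$ is always a lifting iteration, with $e=c_0/v_0$ if $v_0>0$. It stores one bit, which tells it whether $k=0$.

**Remarks.** i) Unlike the normal step of [16], $n_k$ may increase the infeasibility. The lower bound in (2.5) prevents an accidental gain in feasibility from being read as a decision to tighten the tolerance. ii) In exact arithmetic one could hide information in the digits of $x_k$. Algorithm 1 does not do this. It commutes with translations and rotations, and its only record of the past is the order of magnitude of $v_k$. The lower bounds of Section 4 apply even to methods that use such encodings.

## 3 Global convergence

For $M\ge1$, let $\mathcal P(M)$ be the class of triples $(f,c,x_0)$ satisfying the following conditions.

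**Assumptions A**

A1. $g$ and $A$ are Lipschitz continuous on $\mathbb R^n$ with constant $M$.

A2. $\|g(x)\|\le M$ and $\|A(x)\|\le M$ for all $x$.

A3. $f(x_0)-\inf f\le M$ and $v(x_0)\le M$.

A4. $\sigma_{\min}(A(x))\ge1/M$ for all $x$.

These are the assumptions of [9], with one common constant. Assumption A4 is stronger than the rank condition of [16], which is imposed only near the feasible set. Throughout this section $(f,c,x_0)\in\mathcal P(M)$. Thus $\|A^+\|\le M$ and $\|\lambda\|\le M^2$, and the first order Taylor remainders of $f$ and $c$ along a step $s$ are at most $\frac M2\|s\|^2$. We write $\mathcal F$ and $\mathcal C$ for the sets of f-type and c-type iterations.

The first two lemmas concern normal moves.

**Lemma 1.** *The move $R(x,d)$ is well defined and has $\alpha\ge\min\{\frac12,\,1/(2M^3\|d\|)\}$. A lifting iteration at $x_0$ gives*

$$\frac1{4M^3}\le v_1\le v_0+\frac34,\qquad f_1\le f_0+\frac{M^2}2.$$

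*Proof.* The left side of (2.3) is at most $\frac12M^3\alpha^2\|d\|^2$, so (2.3) holds once $\alpha\le1/(M^3\|d\|)$. In a lifting iteration $\|c_0+\alpha e\|=v_0+\alpha$. Hence $v_0+\alpha/2\le v_1\le v_0+3\alpha/2$, where $1/(2M^3)\le\alpha\le\frac12$. The step has length at most $M/2$, which gives the bound on $f_1$. □

**Lemma 2.** *If $k\in\mathcal C$ and $H_k\le4M$, then iteration $k$ makes at most $16M^4$ moves, each with $\alpha\ge1/(8M^4)$, and*

$$H_k/8<v_{k+1}\le H_{k+1}\le H_k/2,\qquad f_{k+1}\le f_k+2M^2H_k.$$

*Proof.* Consider a move from $w$ to $w'$ with $0<v(w)\le H_k$. Lemma 1 gives $1/(8M^4)\le\alpha\le\frac12$, and (2.3) gives

$$\tfrac14v(w)\le(1-\tfrac32\alpha)v(w)\le v(w')\le(1-\tfrac12\alpha)v(w).\tag{3.1}$$

Thus $v$ is halved within $\lceil16M^4\ln2\rceil\le16M^4$ moves. The last move starts from $v(w)>H_k/2$, so $v_{k+1}>H_k/8$. Since $H_k/2$ is a power of two, $H_{k+1}\le H_k/2$. By (3.1),

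$$\|w'-w\|\le2\|A(w)^+\|\,\bigl(v(w)-v(w')\bigr).\tag{3.2}$$

The moves therefore have total length at most $2MH_k$, and A2 bounds the increase in $f$. □

The next lemma shows that a shell leaves room for a tangential step of order $\sqrt{v_k}$.

**Lemma 3.** *If $k\in\mathcal F$ and $H_k\le4M$, then a step with $\alpha\ge1/(8M^4)$ is accepted, $H_{k+1}=H_k$, and*

$$f_k-f_{k+1}\ge\max\left\{\frac{\chi_k\sqrt{v_k}}{32M^4},\ \frac{\chi_k\|x_{k+1}-x_k\|}{6M^2}\right\}.\tag{3.3}$$

*Proof.* We drop the index $k$. By (2.1), $\|c^*-c\|\le H/4\le v/2$. By (2.4),

$$\langle g,n+t\rangle=-\langle\lambda,c^*-c\rangle-\chi\sqrt v\le-\tfrac12\chi\sqrt v.$$

Since $n\perp t$ and $v\le4M$,

$$\|n+t\|^2\le\tfrac14M^2v^2+v\le2M^3v.\tag{3.4}$$

Let $\alpha\le1/(4M^4)$. Both Taylor remainders along $\alpha(n+t)$ are then at most $M^4\alpha^2v\le\alpha v/4$. As $v\le\chi\sqrt v$, the second condition in (2.5) holds. Moreover,

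$$\|c+\alpha A(n+t)\|=(1-\alpha)v+\tfrac34\alpha H\in\left(\tfrac12H+\tfrac14\alpha H,\ H-\tfrac14\alpha H\right].$$

As $\alpha v/4\le\alpha H/4$, the first condition holds too. So the accepted $\alpha$ is at least $1/(8M^4)$, and (3.3) follows from (2.5) and (3.4). □

Let $k_0=1$ if iteration $0$ is a lifting iteration, and $k_0=0$ otherwise. We can now bound the total decrease on f-type iterations.

**Lemma 4.** *Unless it stops at $x_0$, each algorithm generates an infinite sequence. For $k\ge k_0$ we have $v_k>0$ and $H_{k+1}\le H_k\le4M$. Furthermore,*

$$\sum_{k\in\mathcal F}(f_k-f_{k+1})\le18M^3.\tag{3.5}$$

*Proof.* By A3 and Lemma 1, $0<v_{k_0}\le M+\frac34$, so $H_{k_0}\le4M$. Lemmas 2 and 3 give the first assertions by induction. They also give $\sum_{k\in\mathcal C}H_k\le8M$. Hence the iterations outside $\mathcal F$ increase $f$ by at most $M^2/2+16M^3$ in total, and A3 yields (3.5). □

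We come to the main results of this section.

**Theorem 1.** *Under Assumptions A, each of Algorithms 1 and 1⁺ either stops at a first order critical point or satisfies*

$$\lim_{k\to\infty}v_k=\lim_{k\to\infty}\chi_k=0.$$

*Proof.* Suppose that $\mathcal C$ is finite. Then $H_k$ is eventually a constant $H$. By (2.4) and (3.3), every later iteration reduces $f$ by at least $H/(64M^4)$, contradicting (3.5). Hence $\mathcal C$ is infinite and $v_k\le H_k\to0$. Since (2.4) fails on $\mathcal C$,

$$\chi_k<2M^2\sqrt{v_k}\qquad(k\in\mathcal C),\tag{3.6}$$

and $\chi_k\to0$ along $\mathcal C$.

We pass to the whole sequence by a standard argument [5, Section 6.4]. Suppose that $\chi_k\ge2\epsilon>0$ for infinitely many $k$. For each such $k$, let $k'$ be the first later index with $\chi_{k'}<\epsilon$. For large $k$, (3.6) shows that iterations $k,\dots,k'-1$ are all f-type. By (3.3) and (3.5),

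$$\|x_{k'}-x_k\|\le\frac{6M^2}{\epsilon}\sum_{i\in\mathcal F,\ i\ge k}(f_i-f_{i+1})\longrightarrow0.$$

But $\chi_k-\chi_{k'}>\epsilon$, and $\chi$ is uniformly continuous by A1, A2 and A4. This is a contradiction. □

**Theorem 2.** *There is an absolute constant $\kappa$ such that the following holds under Assumptions A for every $\epsilon\in(0,1]$. Algorithm 1⁺ reaches an $\epsilon$-critical iterate within*

$$\kappa M^9\log(2M)\,\epsilon^{-2}$$

*evaluations. The same is true of Algorithm 1 if $v_0=0$. If $v_0>0$, Algorithm 1 needs at most $\kappa M^9\log(2M)\,(\epsilon^{-2}+\epsilon^{-1}v_0^{-1/2})$ evaluations.*

*Proof.* Let $x_K$ be the first $\epsilon$-critical iterate. If $k<K$ and $k\in\mathcal C$, then $v_k>\epsilon$ or $\chi_k>\epsilon$. In both cases $H_k\ge v_k>\epsilon^2/(4M^4)$, using (3.6) in the second. So there are at most $1+\log_2(16M^5/\epsilon^2)$ such iterations. By Lemma 2, each costs $O(M^4\log(2M))$ evaluations. Lemmas 2 and 3 also give

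$$v_k>\tfrac12H_k\ge\underline v:=\min\left\{\frac{v_{k_0}}2,\ \frac{\epsilon^2}{64M^4}\right\}\qquad(k_0\le k\le K).\tag{3.7}$$

Now let $k<K$ and $k\in\mathcal F$. If $\chi_k>\epsilon$, then $\chi_k\sqrt{v_k}\ge\epsilon\sqrt{\underline v}$. Otherwise $v_k>\epsilon$, and (2.4) gives $\chi_k\sqrt{v_k}\ge v_k\ge\epsilon\sqrt{\underline v}$. By (3.3) and (3.5), the number of these iterations is at most

$$\frac{576M^7}{\epsilon\sqrt{\underline v}}=\frac{576M^7}{\epsilon}\max\left\{\sqrt{\frac2{v_{k_0}}},\ \frac{8M^2}{\epsilon}\right\}.$$

Each of them, like a lifting iteration, costs $O(\log(2M))$ evaluations. After a lifting iteration $v_{k_0}\ge1/(4M^3)$, so the second entry of the maximum is the larger. □

## 4 The need for memory

The bound for Algorithm 1 deteriorates when $x_0$ is almost, but not exactly, feasible. We show that no change of acceptance test can give a bound in terms of $M$ and $\epsilon$ alone.

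**4.1 The class of methods.** An *evaluation* at a point returns the values there of $f$, $c$ and all their derivatives. Iteration $k$ of a *method* begins with an evaluation at $x_k$ and continues with evaluations at trial points. It ends, if it ever does, by accepting one of these points as $x_{k+1}$. Thus rejected trust-region steps belong to the same iteration as the next accepted step.

Between iterations the method keeps a *memory*, which may be any object and has a fixed initial content. Every decision in iteration $k$, including the update of the memory, is a deterministic function of $x_k$, the memory, and the evaluations made so far in that iteration. The method is *memoryless* if its memory has only one possible content.

A *complexity bound* is a finite function $\mathcal N(M,\epsilon)$ with the following property. On every problem in $\mathcal P(M)$ some iterate $x_K$ is $\epsilon$-critical, and iterations $0,\dots,K-1$ use at most $\mathcal N(M,\epsilon)$ evaluations.

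From now on $n=2$, $m=1$ and $x=(y,z)$. A *test problem* is a $C^\infty$ problem in some $\mathcal P(M)$ such that $x_0=0$, $c(0)=0$, and the function $c(y,z)-z$, its gradient and its Hessian have norm at most $1/10$ everywhere.

**Definition 1.** *A method is local and forward if there are constants $D\ge1$ and $S>0$ such that, on every test problem:*

(L) *all points evaluated in iteration $k$ lie in the closed ball of radius $D$ about $x_k$;*

(F) *if $f=-Sy+\varphi_1(z)$ and $c=\varphi_2(z)$ on that ball for some functions $\varphi_1,\varphi_2$, then $y_{k+1}\ge y_k$.*

In the situation of (F), the level lines of $c$ are horizontal and $f$ decreases to the right along each of them. The condition only forbids a move to the left.

For example, consider a trust-region SQP method whose radii are bounded by a fixed $\hat\Delta$, as in [16]. Suppose that $n_k\in\operatorname{range}(A_k^T)$, $A_kt_k=0$ and $\langle g_k+B_kn_k,t_k\rangle\le0$, where $B_k$ is the model Hessian. In the situation of (F), $n_k$ is vertical and $t_k$ is horizontal. So (F) holds if the first component of $g_k+B_kn_k$ is negative. This is the case if $B_k$ is the Hessian of the Lagrangian, which is diagonal there. It is also the case if $\|B_k\|\le\kappa_B$ for a fixed $\kappa_B$ and we take $S>\kappa_B\hat\Delta$. The acceptance mechanism plays no part in this argument. Any number of corrections along constraint gradients may be added, provided they stay in a ball of fixed radius.

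Our algorithms belong to the same class.

**Lemma 5.** *Algorithms 1 and 1⁺ are local and forward with $D=2$ and any $S>0$.*

*Proof.* On a test problem $\|A^+\|\le\frac{10}9$ and $v_0=0$. Hence $v_1\le\frac34$ and $H_k\le1$ for $k\ge1$. Lifting trial steps have length at most $\frac59$, and f-type trial steps at most $1+\frac5{18}$. In a c-type iteration, (3.2) shows that every move starts within $\frac{10}9$ of $x_k$, and its trial steps have length at most $\frac59$. This proves (L). In the situation of (F), all normal steps and moves are vertical, and $t_k$ points to the right. □

**4.2 The construction.** A method that makes only $N$ evaluations in a region cannot locate the feasible curve there exactly. After it has passed, we raise $f$ in a thin tube about that curve. This creates a local minimizer behind the method without changing anything it has seen. Further on we raise $f$ outside the tube by the same amount, and the process can start again.

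Fix $C^\infty$ functions $\psi,\omega:\mathbb R\to[0,1]$ such that

- $\psi=0$ on $(-\infty,\frac14]$ and $\psi=1$ on $[\frac34,\infty)$;
- $\omega=1$ on $[-\frac12,\frac12]$ and $\omega=0$ outside $[-\frac34,\frac34]$.

Let $\kappa_\omega=\max\{\|\omega'\|_\infty,\|\omega''\|_\infty\}$. For a constant $\mu\in(0,\frac14]$ chosen below, put $\delta_i=\mu^{2^i-1}$. Thus $\delta_0=1$ and $\delta_{i+1}=\mu\delta_i^2$.

A pair $(p,r)\in C^\infty(\mathbb R)\times\mathbb R$ has *level $i$*, with *interval* $I=(r-\delta_i,r+\delta_i)$, if

$$I\subset(-1,1),\quad p=-r\text{ on }I,\quad |p|\le\delta_1+\dots+\delta_i,\quad |p'|,|p''|\le\kappa_\omega\mu.$$

Then $r$ is a root of $z+p(z)$, and $|p|\le2\mu$. The pair $(0,0)$ has level $0$. The following lemma moves the root away from a given point.

**Lemma 6.** *Let $(p,r)$ have level $i$ and interval $I$, and let $\zeta\in\mathbb R$. There is a pair $(p^+,r^+)$ of level $i+1$ whose interval $I^+$ satisfies $I^+\subset I$ and $\zeta\notin I^+$, and such that $p^+-p$ has compact support in $I$.*

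*Proof.* Put $r^+=r-\delta_{i+1}$ if $\zeta\ge r$, and $r^+=r+\delta_{i+1}$ otherwise. Define

$$p^+(z)=p(z)-(r^+-r)\,\omega\bigl((z-r)/\delta_i\bigr).$$

Then $\zeta\notin I^+$. Points of $I^+$ satisfy $|z-r|<2\delta_{i+1}\le\delta_i/2$, so $I^+\subset I$ and $p^+=-r^+$ on $I^+$. Since $p$ is constant on $I$, the first two derivatives of $p^+$ are bounded there by $\kappa_\omega\delta_{i+1}/\delta_i^2=\kappa_\omega\mu$. Outside $I$ they equal those of $p$. Finally, $|p^+-p|\le\delta_{i+1}$. □

Fix a local and forward method with constants $D,S$, and an integer $N\ge1$. Write $\xi=y/D$ and $\delta=\delta_N$. We use the family of problems

$$c=z+\sum_{j\ge0}\bigl[\psi(\xi-10j-3)-\psi(\xi-10j-9)\bigr]p_j(z),\tag{4.1}$$

$$f=-Sy+10SD\sum_{j\ge0}\bigl[\omega_j(z)\psi(\xi-10j-4)+(1-\omega_j(z))\psi(\xi-10j-8)\bigr].\tag{4.2}$$

Here each $(p_j,r_j)$ has level at most $N$. Each $\omega_j$ is either *off*, meaning $\omega_j\equiv0$, or *on*, meaning $\omega_j(z)=\omega((z-r_j)/\delta)$.

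The summands in (4.1) have disjoint supports, and $D\ge1$. So we can fix $\mu$ as an absolute constant such that $c-z$, its gradient and its Hessian are bounded by $1/10$.

For $10j\le\xi\le10j+10$, the brackets in (4.2) with index below $j$ equal $1$, those with index above $j$ vanish, and the $j$-th lies in $[0,1]$. Hence $|f|\le10SD$ for $y\ge0$, while $f>0$ for $y<0$. The first and second derivatives of $f$ are $O(\delta^{-2})$, with constants depending only on $D$ and $S$. They are $O(1)$ if every $\omega_j$ is off.

Consequently there is $M_0\ge\max\{2,2/S\}$, depending only on $D$ and $S$, with two properties.

(P1) Started at the origin, every problem of the family is a test problem in $\mathcal P(M_N)$, where $M_N=M_0\,\mu^{-2^{N+1}}$.

(P2) If every $\omega_j$ is off, the problem belongs to $\mathcal P(M_0)$ for every starting point with $y\ge0$ and $|z|\le D+1$.

Note that $1/M_N<\min\{S/2,\delta/2\}$.

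For a run from the origin, *stage $j$* is the set of iterations with $10j+1\le\xi_k<10j+6$. The forward condition puts the stages in order.

**Lemma 7.** *On every problem of the family, each stage consists of consecutive iterations, and the stages occur in increasing order with none skipped. Points evaluated before stage $j$ have $\xi<10j+2$. Points evaluated in stage $j$ have $10j\le\xi<10j+7$.*

*Proof.* Let $b=10j+1$ or $b=10j+6$. On $b-1\le\xi\le b+2$ the problem has the form required in (F). So $\xi_k\in[b,b+1]$ implies $\xi_{k+1}\ge\xi_k$. If $\xi_k>b+1$, then $\xi_{k+1}>b$ by (L). Thus $\xi_k\ge b$ always implies $\xi_{k+1}\ge b$. The assertions follow, since $\xi_0=0$ and every point evaluated in iteration $k$ has $|\xi-\xi_k|\le1$. □

Call an evaluation *near* if it is made at a point with $|z|<1$. The next lemma is the core of the lower bound.

**Lemma 8.** *The family contains a problem on which the run from the origin has one of the following properties.*

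(i) *No iterate is $(1/M_N)$-critical.*

(ii) *Some stage $J$, with $\omega_J$ off, contains more than $N$ near evaluations. No iterate in or before this stage is $(1/M_N)$-critical, and the iterates in this stage have $\chi>S/2$.*

*Proof.* Begin with all pairs equal to $(0,0)$ and all $\omega_j$ off. Follow the run and change the problem by three rules.

(a) At each of the first $N$ near evaluations of stage $j$, before answering, replace $(p_j,r_j)$ by the pair from Lemma 6. Take for $\zeta$ the $z$-coordinate of the requested point.

(b) If a stage requests an $(N+1)$-st near evaluation, make no further changes at any time.

(c) If stage $j$ ends and (b) has not occurred, switch $\omega_j$ on.

We first check that these changes are consistent with the earlier answers. Let $I$ be the interval of $(p_j,r_j)$ just before a change under (a) or (c). The change in $c$ or $f$ has compact support in the open set

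$$\{10j+3<\xi<10j+10,\ z\in I\}.$$

For (c) this uses the fact that $\delta$ is at most the half-length of $I$. Points evaluated before stage $j$ lie outside this set by Lemma 7. Points already evaluated in stage $j$ have $z\notin I$, by rule (a) and because the intervals are nested in $(-1,1)$. So no earlier answer is altered.

For each $j$ only finitely many changes are made. The final problem therefore belongs to the family, and the run we followed is the run of the method on that problem.

Let $J\le\infty$ be the number of functions $\omega_j$ that are on. They are those with $j<J$. We claim that every iterate with $\xi<10J+6$ has $\chi>S/2$ or $v>\delta/2$.

If $\xi$ lies in none of the intervals $(10j+4,10j+9)$, then $g=(-S,0)$ and

$$\chi=S\,|\partial_zc|/\|\nabla c\|\ge\tfrac9{11}S.$$

If $\xi\in(10j+4,10j+9)$, then $c=z+p_j(z)$ nearby, so $\chi=|\partial_yf|$. This equals $S$ except possibly in two cases.

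- *$\xi\in(10j+4,10j+5)$ and $\omega_j(z)\ne0$.* Then $\omega_j$ is on and $|z-r_j|<\delta$. But the iterate was evaluated in stage $j$, so its $z$-coordinate lies outside the final interval of $(p_j,r_j)$. This case is therefore impossible.
- *$\xi\in(10j+8,10j+9)$ and $\omega_j(z)\ne1$.* Then $j<J$, so $\omega_j$ is on and $|z-r_j|>\delta/2$. The function $z+p_j(z)$ is increasing and equals $z-r_j$ for $|z-r_j|<\delta$. Hence $v>\delta/2$.

This proves the claim. It also shows that $\chi>S/2$ throughout stage $J$.

If (b) occurs, it occurs in stage $J$, and (ii) holds. Otherwise either $J=\infty$, or stage $J$ never begins or never ends. All iterates then have $\xi<10J+6$, and (i) holds. □

**4.3 The lower bounds.** A strip $a\le y\le a+7D$ of a test problem is called *easy* if $f+Sy$ is constant on it. On such a strip the problem is a small perturbation of the linear program $\min\{-Sy:z=0\}$, with derivative bounds independent of $M$. An iteration is *inside* the strip if $a+D\le y_k\le a+6D$.

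**Theorem 3.** *Suppose that a local and forward method, with any memory, reaches an $\epsilon$-critical iterate on every test problem for every $\epsilon>0$. Then for each $N\ge1$ there is a test problem in $\mathcal P(M_N)$ on which, before reaching a $(1/M_N)$-critical iterate, it makes more than*

$$N=\log_2\log_2M_N-O(1)$$

*near evaluations in consecutive iterations inside one easy strip.*

*Proof.* The hypothesis excludes (i) of Lemma 8. In case (ii), the strip $10J\le\xi\le10J+7$ is easy because $\omega_J$ is off, and stage $J$ lies inside it. □

We can now answer the question of the title.

**Theorem 4.** *No memoryless, local and forward method has a complexity bound, even for $n=2$ and $m=1$. More generally, no local and forward method has a complexity bound valid for every initial content of its memory. On the other hand, there is a local and forward method with one bit of memory and a complexity bound of order $\epsilon^{-2}$.*

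*Proof.* The last statement follows from Theorem 2 and Lemma 5. The first is a special case of the second.

Suppose that $\mathcal N$ is a bound valid for every initial content of the memory. Apply Lemma 8 with an integer $N\ge\max\{1,\mathcal N(M_0,S/2)\}$. This choice is legitimate because $M_0$ does not depend on $N$. Case (i) contradicts the bound $\mathcal N(M_N,1/M_N)$, by (P1).

In case (ii), let $k$ be the first iteration of stage $J$ that makes a near evaluation. Then $y_k\ge0$, and $|z_k|\le D+1$ by (L). Let $\tilde f$ be obtained from $f$ by switching every $\omega_j$ off. By (P2), $(\tilde f,c,x_k)\in\mathcal P(M_0)$. Moreover, $\tilde f=f$ in a neighbourhood of the strip $10J\le\xi\le10J+7$, which contains all points evaluated in stage $J$.

Start the method on $(\tilde f,c)$ at $x_k$, with the memory it had at iteration $k$. It then repeats the rest of stage $J$. It makes more than $N$ evaluations while all its iterates have $\chi>S/2$. This contradicts $N\ge\mathcal N(M_0,S/2)$. □

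Finally, we show that the order of the delay in Theorem 3 cannot be increased.

**Proposition 1.** *There is a local and forward method with $D=S=2$ and one bit of memory that satisfies the conclusion of Theorem 1 and has the following property. On a test problem in $\mathcal P(M)$, before a $(1/M)$-critical iterate is reached, every block of consecutive iterations inside an easy strip uses $O(\log\log(4M))$ evaluations.*

*Proof.* We modify Algorithm 1⁺. At the start of an f-type iteration with $H_k\le1$, put $q=\lceil\log_2\log_2(8/H_k)\rceil$ and compute

$$w_0=x_k-P_kg_k/\chi_k,\qquad w_{i+1}=w_i+A(w_i)^+\bigl(c_k^*-c(w_i)\bigr)\quad(0\le i<q).$$

Abandon the attempt, without evaluating at $w_i$, if $\|w_i-x_k\|>2$. Accept $w_q$ if it lies in the shell of $x_k$ and $f(w_q)\le f_k-\chi_k/2$. If the attempt fails, continue with the usual f-type iteration.

Conditions (L) and (F) hold as in Lemma 5. An accepted $w_q$ satisfies (3.3) and leaves $H_k$ unchanged. Hence Lemma 4, Theorem 1 and (3.7) remain valid. Before a $(1/M)$-critical iterate is reached, (3.7) gives $H_k\ge1/(32M^6)$, so $q=O(\log\log(4M))$.

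On a test problem the lifting iteration accepts its first trial step. Consider an iteration $k\ge1$ inside an easy strip. There $v_k\le H_k\le1$, $1.98<\chi_k\le2$ and $|\lambda_k|<\frac14$, so the iteration is f-type. The unit step to $w_0$ increases $y$ by more than $0.99$. The errors $e_i=|c(w_i)-c_k^*|$ satisfy

$$e_0\le\tfrac14+\tfrac1{20},\qquad\|w_{i+1}-w_i\|\le\tfrac{10}9e_i,\qquad e_{i+1}\le\tfrac1{20}\left(\tfrac{10}9e_i\right)^2\le\tfrac1{16}e_i^2.$$

So the corrections have total length less than $0.35$, and $e_q\le2^{-2^q}\le H_k/8$. Thus $w_q$ lies in the shell of $x_k$, $y$ increases by more than $\frac12$, and $f$ decreases by more than $1\ge\chi_k/2$. The point $w_q$ is therefore accepted, after $q+2$ evaluations. Since $a+2\le y_k\le a+12$ inside the strip, a block contains at most $21$ such iterations. □

## 5 Conclusions

Under Assumptions A, the order of magnitude of the current infeasibility can take the place of the h-set, and global convergence needs no stored information. For deterministic, local and forward methods, a worst-case complexity bound needs exactly one bit. Every convergent method of this class, whether it uses an h-set, a funnel, a filter or a penalty function, can be delayed on an almost linear part of the problem. The unavoidable delay has order $\log\log M$.

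The lower bounds do not cover randomized methods, methods that are told $M$ or $\epsilon$, or methods that violate (F) by returning to earlier points. They also do not exclude bounds that depend on the diameter of a bounded feasible set. The algorithms given here are first order, and we make no claim about their local rate or practical performance.
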